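# THE MEMORY OF THE SHRINKING PROJECTION METHOD: LOGARITHMIC COMPRESSION AND MATCHING ONE-PASS LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, the shrinking projection method converges in norm for every sequence of half-spaces with a common point, but each step involves all the earlier half-spaces. We show that $2\log_2 n+4$ half-spaces at step $n$ suffice to keep this convergence, and to keep the inequality behind it up to a factor of $18$. This yields a strongly convergent inertial splitting algorithm with small subproblems for monotone inclusions with continuous forward operators. We then consider deterministic one-pass methods that store $k+1$ points and update them by linear operations with arbitrary adaptive coefficients. In dimension at least $4k+4$, and in the worst case over sequences of half-spaces, we prove three lower bounds. Keeping both the inequality and the residual rate requires logarithmic memory. No fixed $k$ guarantees norm convergence with vanishing residuals. At the usual residual rate, the least possible quadratic variation of the first $N$ iterates has exact order $N^{1/(2k+2)}$ for fixed $k$.

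**Keywords.** Shrinking projection method; Hybrid projection method; Limited memory; Strong convergence; Tseng's algorithm.

## 1. Introduction

Let $H$ be a real Hilbert space. Many problems of optimization and signal recovery take the form

$$\text{find } x\in\Lambda:=\bigcap_{m=1}^M (A_m+B_m)^{-1}(0), \tag{1.1}$$

where each $A_m$ is maximal monotone and each $B_m$ is single-valued. The basic methods for (1.1), such as Tseng's splitting method [21], give only weak convergence. Even the proximal point algorithm can fail to converge in norm [9].

A standard remedy is to regard each step as producing a half-space that contains the solutions. We call a sequence

$$E_n=\{y\in H:\langle a_n,y\rangle\le b_n\},\qquad n\ge0,$$

a *stream* if $S:=\bigcap_nE_n\neq\emptyset$. We allow $a_n=0$, and $E_n$ may depend on the iterates $x_0,\dots,x_n$. Throughout, $x_0=u$, $P_C$ is the metric projection onto $C$, and

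$$D=\operatorname{dist}(u,S),\qquad r_n=\operatorname{dist}(x_n,E_n),\qquad Q(v,x)=\{y:\langle y-x,x-v\rangle\ge0\}.$$

The hybrid method of Haugazeau [10], developed in [2, 16, 18], uses two half-spaces per step.

> **Algorithm 1.1** (hybrid projection)
>
> $x_{n+1}=P_{E_n\cap Q(u,x_n)}u.$

It converges in norm provided that all weak cluster points lie in $S$. This has to be checked separately, usually by demiclosedness or weak continuity. The method of Takahashi, Takeuchi and Kubota [20] keeps every half-space.

> **Algorithm 1.2** (shrinking projection)
>
> $x_{n+1}=P_{E_0\cap\dots\cap E_n}u.$

Its iterates satisfy $\sum_n r_n^2\le D^2$ and, with $K=1$,

$$\|x_t-x_s\|^2\le K\left(\|x_t-u\|^2-\|x_s-u\|^2\right),\qquad s\le t. \tag{1.2}$$

Hence they converge in norm for *every* stream; see also [1, 11]. The limit can then be identified by ordinary continuity. Inequality (1.2) also bounds the quadratic variation

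$$\operatorname{Var}_N=\max\Big\{\sum_l\|x_{n_{l+1}}-x_{n_l}\|^2:\ 0\le n_0<n_1<\dots\le N\Big\}$$

by $D^2$. Thus the iterates make at most $D^2/\varepsilon^2$ successive moves of size $\varepsilon$. Methods for nonmonotone problems also rely on keeping all the half-spaces [19, 22].

Liu [14] combined Algorithm 1.2 with inertial Tseng steps and an Armijo rule in order to solve (1.1). In [14, Remark 2.1] the projection is said to have a closed form because the shrinking set is a half-space. That calculation concerns only the newest constraint, however, and the set itself is the intersection of all of them. This leads to the question of this paper: *how much must a method remember in order to have the guarantees of Algorithm 1.2?*

**Definition 1.1.** A *method with memory $k$* is a deterministic rule which, after reading $E_0,\dots,E_{n-1}$, produces an affine subspace $V_n$ and a point $x_n\in V_n$ such that

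$$\dim V_n\le k,\qquad V_{n+1}\subset V_n+\mathbb Ra_n .$$

Such a method stores $k+1$ points. It may form affine combinations of them and add multiples of the current normal. The coefficients may depend on the entire history in any way. The model is one-pass, since a discarded normal cannot be requested again. It includes relaxed, inertial, Halpern-type and hybrid updates built from the $E_n$. Algorithm 1.1 has memory $1$.

Our results are as follows.

(i) With $2\log_2n+4$ half-spaces at step $n$, one obtains (1.2) with $K=18$ and $\sum r_n^2\le2D^2$. For norm convergence alone, the number of half-spaces may tend to infinity arbitrarily slowly (Theorem 2.1). We apply this to (1.1) with continuous $B_m:H\to H$ (Theorem 2.2).

(ii) If $\dim H\ge4k+4$, then (1.2) with a fixed $K$, together with the residual rate $O(N^{-1/2})$, requires $k$ to be at least of order $\log N$ (Theorem 2.3).

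(iii) If $\dim H\ge2k+2$, no method with memory $k$ guarantees both norm convergence and $\liminf r_n=0$ (Theorem 2.4). At the residual rate $N^{-1/2}$, the optimal worst-case order of $\operatorname{Var}_N$ is $N^{1/(2k+2)}$ (Theorem 2.5).

(iv) If $\dim H=\infty$, every hybrid method with boundedly many half-spaces, in the sense of Example 3.2, fails on some locally Lipschitz quasi-nonexpansive mapping with a unique fixed point (Theorem 3.1).

The lower bounds concern worst-case streams. They do not apply to a fixed monotone Lipschitz inclusion, for which Algorithm 1.1 already converges.

Replacing many constraints by $Q(u,x_n)$ is the idea of [10] and of aggregation in level methods [3, 12]. Logarithmically spaced checkpoints are familiar from automatic differentiation [8] and data streams [6]. Here we space them by the value of $\|x_n-u\|^2$, not by time. The lower bounds use a resisting oracle [17], organized like a finite-injury priority argument [7]. Other lower bounds for limited memory concern query complexity with a bounded number of bits [4, 15], or rates of subspace methods [13]. Ours concern the convergence and the variation of the iterates themselves.

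We will use two standard lemmas.

**Lemma 1.1.** *Let $C$ be nonempty, closed and convex, and let $x=P_Cv$. Then $C\subset Q(v,x)$. Moreover, $y\in Q(v,x)$ if and only if*
$$\|y-x\|^2\le\|y-v\|^2-\|x-v\|^2.$$
*If $C$ is a finite intersection of half-spaces, then $x-v$ is a linear combination of their normals.*

**Lemma 1.2.** *Let $A$ be maximal monotone, let $y,b\in H$, and put $z(\gamma)=(I+\gamma A)^{-1}(y-\gamma b)$. Then $\|y-z(\gamma)\|/\gamma$ is nonincreasing in $\gamma>0$, and $z(\gamma)\to P_{\overline{\operatorname{dom}A}}\,y$ as $\gamma\downarrow0$.*

Lemma 1.2 follows by applying the properties of resolvents and Yosida approximations in [5, Chapter II] to $A+b$.

## 2. Main Results

We begin with the algorithm. Its parameter is a set $J\subset\mathbb Z$ that is unbounded below.

> **Algorithm 2.1** (sparse shrinking projection)
>
> **Input:** $x_0=u$ and $J$. For $n=0,1,\dots$:
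>
> 1. Put $\tau_n=\|x_n-u\|^2$. For $j\in J$, let $i_j(n)$ be the least $i$ with $\lfloor2^{-j}\tau_i\rfloor=\lfloor2^{-j}\tau_n\rfloor$. Put $I_n=\{n\}\cup\{i_j(n):j\in J\}$.
> 2. Read $E_n$. If $r_n\le\|x_n-u\|/(n+1)$, set $x_{n+1}=x_n$.
> 3. Otherwise set $x_{n+1}=P_{C_{n+1}}u$, where
> $$C_{n+1}=E_n\cap\bigcap_{i\in I_n}Q(u,x_i).$$

We call the intervals $[l2^j,(l+1)2^j)$, $l\in\mathbb Z$, the *cells of order $j$*. Note that $Q(u,x_0)=H$ imposes no constraint.

**Remark 2.1.** The rule needs no infinite search. When $\tau_i>\tau_{i-1}$, take the largest $j\in J$ for which these two numbers lie in different cells of order $j$. The point $x_i$ is stored until $\tau_n$ leaves the cell of order $j$ containing $\tau_i$.

**Theorem 2.1.** *For every stream, Algorithm 2.1 has the following properties.*

(i) *The sequence $\{x_n\}$ converges in norm, $\sum_nr_n^2\le2D^2$, and*
$$\|x_n-u\|^2+\|x_n-p\|^2\le\|u-p\|^2,\qquad p\in S. \tag{2.1}$$

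(ii) *If $J=\mathbb Z$, then (1.2) holds with $K=18$, and step $n\ge1$ uses at most $2\log_2n+4$ half-spaces.*

(iii) *Let $\mu(n)\ge4$ be nondecreasing and unbounded. There is a set $J$, depending only on $\mu$, for which step $n\ge1$ uses at most $\mu(n)$ half-spaces.*

*Proof.* By Lemma 1.1 and induction, $S\subset Q(u,x_n)$ for all $n$. So the algorithm is well defined, (2.1) holds, and $\tau_n\le D^2$. Since $x_{n+1}\in Q(u,x_n)$, the sequence $\{\tau_n\}$ is nondecreasing. Therefore $I_{n+1}\subset I_n\cup\{n+1\}$.

It follows by induction that $x_{n+1}\in Q(u,x_i)$ for all $i\in I_n$, including when $x_{n+1}=x_n$. Hence

$$\|x_{n+1}-x_i\|^2\le\tau_{n+1}-\tau_i,\qquad i\in I_n. \tag{2.2}$$

Comparing two iterates with the first iterate of their cell, we obtain

$$\|x_t-x_s\|\le2\sqrt{2^j}\quad\text{if $\tau_s,\tau_t$ lie in one cell of order $j\in J$.} \tag{2.3}$$

For each $j$, the bounded nondecreasing sequence $\{\tau_n\}$ eventually stays in one cell of order $j$. Since $J$ is unbounded below, $\{x_n\}$ is Cauchy.

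If line 3 is used, then $r_n^2\le\|x_{n+1}-x_n\|^2\le\tau_{n+1}-\tau_n$. The other steps contribute at most $D^2\sum_{n\ge1}(n+1)^{-2}\le D^2$ to $\sum r_n^2$. This proves (i).

Let $J=\mathbb Z$, $s<t$ and $\Delta=\tau_t-\tau_s$. If $\Delta=0$, then $x_t=x_s$ by (2.2). Otherwise choose $j$ with $\Delta\le2^j<2\Delta$. The numbers $\tau_s,\tau_t$ lie in the same cell or in adjacent cells of order $j$. In the first case, (2.3) gives $\|x_t-x_s\|\le2\sqrt{2\Delta}$. In the second case, put $i=i_j(t)$. Passing through $x_{i-1}$ and $x_i$ gives

$$\|x_t-x_s\|\le2\sqrt{2\Delta}+\sqrt{\tau_i-\tau_{i-1}}+\sqrt{\tau_t-\tau_i}\le3\sqrt{2\Delta}.$$

This is (1.2) with $K=18$.

Next we count the half-spaces for a general $J$. Let $n_1<\dots<n_m$ be the distinct nonzero values of $i_j(n)$, say $n_l=i_{j_l}(n)$. The cells are nested, so $j_1>\dots>j_m$. Each $x_{n_l}$ is the first iterate of a cell, so it was produced by line 3. For $l<m$, the numbers $\tau_{n_{l+1}-1}$ and $\tau_{n_{l+1}}$ lie in one cell of order $j_l$. Thus

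$$2^{j_l}>\tau_{n_{l+1}}-\tau_{n_{l+1}-1}\ge r_{n_{l+1}-1}^2\ge\frac{\tau_{n_1}}{n^2}\ge\frac{2^{j_1}}{n^2}.$$

The last inequality holds because $\tau_{n_1}$ and $\tau_0=0$ lie in different cells of order $j_1$. Hence $j_1,\dots,j_{m-1}$ lie in an interval of length $2\log_2n$.

Let $\nu(n)$ be the largest number of elements of $J$ in a closed interval of that length. Step $n$ uses at most $m+2\le\nu(n)+3$ half-spaces. For $J=\mathbb Z$ we have $\nu(n)\le2\log_2n+1$, which completes (ii).

For (iii), let $J$ be a decreasing sequence with gaps $g_1\le g_2\le\cdots$, chosen so large that $g_l\le2\log_2n$ implies $\mu(n)\ge l+4$. An interval containing $l+1\ge2$ elements of $J$ has length at least $g_l$. Hence $\nu(n)+3\le\mu(n)$. □

Take $V_n=u+\operatorname{span}\{x_i-u:i\in I_n\}$. By Lemma 1.1, the first $N$ steps of Algorithm 2.1 with $J=\mathbb Z$ form a method with memory at most $2\log_2N+3$.

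We now return to (1.1), using the half-spaces of [14]. Fix $\rho>0$, $\sigma,\kappa\in(0,1)$, a bounded real sequence $\{\alpha_n\}$, and $x_{-1}=u$. Put

$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_{n,m}=(I+\gamma_{n,m}A_m)^{-1}(y_n-\gamma_{n,m}B_my_n),$$

where $\gamma_{n,m}$ is the largest element of $\{\rho,\rho\sigma,\rho\sigma^2,\dots\}$ for which

$$\gamma_{n,m}\|B_my_n-B_mz_{n,m}\|\le\kappa\|y_n-z_{n,m}\|. \tag{2.4}$$

Let $w_n$ be the average over $m$ of the points $w_{n,m}=z_{n,m}-\gamma_{n,m}(B_mz_{n,m}-B_my_n)$, and set

$$E_n=\Big\{x:\ \|w_n-x\|^2\le\|y_n-x\|^2-\frac{1-\kappa^2}{M}\sum_{m=1}^M\|y_n-z_{n,m}\|^2\Big\}. \tag{2.5}$$

**Theorem 2.2.** *Let each $A_m$ be maximal monotone and each $B_m:H\to H$ be continuous. Assume that some $p\in H$ satisfies*

$$\langle v,z-p\rangle\ge0\quad\text{for all } m,\ z\in H,\ v\in(A_m+B_m)z. \tag{2.6}$$

*Then Algorithm 2.1 with the half-spaces (2.5) is well defined and converges in norm to a point of $\Lambda$. If the $B_m$ are monotone and $\Lambda\ne\emptyset$, then (2.6) holds and the limit is the point of $\Lambda$ nearest to $u$.*

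*Proof.* We first drop the indices and use Lemma 1.2 with $b=By$. If $z(\rho)=y$, then $\rho$ is accepted. Otherwise $\|y-z(\gamma)\|/\gamma$ is bounded away from zero on $(0,\rho]$. If $y\in\overline{\operatorname{dom}A}$, then $\|By-Bz(\gamma)\|\to0$ as $\gamma\downarrow0$. If not, this norm has a finite limit while $\|y-z(\gamma)\|/\gamma\to\infty$. In either case the search terminates.

We have $w=y-\gamma v$, where $v=(y-z)/\gamma-By+Bz\in(A+B)z$. By (2.4) and (2.6),

$$\|w-p\|^2-\|y-p\|^2=\|w-z\|^2-\|y-z\|^2-2\gamma\langle v,z-p\rangle\le-(1-\kappa^2)\|y-z\|^2 .$$

Averaging over $m$ gives $p\in E_n$. By Theorem 2.1, $x_n\to\bar x$ for some $\bar x$, and $r_n\to0$. Hence $y_n\to\bar x$. Inserting $x=P_{E_n}x_n$ in (2.5) shows that $y_n-z_{n,m}\to0$ for each $m$.

Fix $m$ and consider the continuous function

$$F(y)=\rho^{-1}\|y-(I+\rho A_m)^{-1}(y-\rho B_my)\|.$$

If $\gamma_{n,m}=\rho$, then $F(y_n)=\|y_n-z_{n,m}\|/\rho$. Otherwise the step $\hat\gamma=\gamma_{n,m}/\sigma$ was rejected. By Lemma 1.2, its trial point $\hat z_n$ satisfies

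$$\|y_n-\hat z_n\|\le\frac{\|y_n-z_{n,m}\|}{\sigma},\qquad F(y_n)\le\frac{\|y_n-\hat z_n\|}{\hat\gamma}<\frac{\|B_my_n-B_m\hat z_n\|}{\kappa}.$$

Continuity of $B_m$ at $\bar x$ gives $F(y_n)\to0$. Thus $F(\bar x)=0$ for every $m$, and $\bar x\in\Lambda$.

In the monotone case every $p\in\Lambda$ satisfies (2.6), so (2.1) identifies $\bar x$ as the nearest point. □

We turn to the lower bounds, which all rest on one construction. Fix a method with memory $k$, an integer $L>k$, and $\theta>0$ such that

$$\theta^2\le1-k/L,\qquad\dim H\ge2L.$$

Write $\vec G$ for the direction space of an affine subspace $G$. Place the origin so that $\|u\|=1$ and $u\perp\vec V_0$. Every half-space below contains the origin, so $D\le1$. Since the method is deterministic, we may choose $E_n$ after seeing $V_n$ and $x_n$.

The *center* of a closed affine subspace $G$ is its point $p$ nearest to the origin. It satisfies $p\perp\vec G$ and

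$$\|y\|^2=\|p\|^2+\|y-p\|^2,\qquad y\in G. \tag{2.7}$$

We write $V$ for the current subspace of the method and $c$ for its center. Initially $c=u$.

A point $q$ is *admissible* if $\langle q,v-q\rangle=0$ for all $v\in V$. To *attract the method to $q$ with tolerance $\eta$* means to supply

$$E_n=\{y:\langle x_n-q,y\rangle\le0\}$$

for as long as $\|x_n-q\|>\eta$.

**Lemma 2.1.** *During an attraction to an admissible point $q$, the subspaces $V_n$ stay in $W=\operatorname{aff}(V\cup\{q\})$, and $r_n=\|x_n-q\|>\eta$. If the attraction ends with iterate $x'$ and center $c'$, then*

$$\|c'-q\|\le\eta,\qquad\|x'-c'\|\le\eta,\qquad\|q\|^2\le\|c'\|^2\le\|q\|^2+\eta^2 .$$

*Proof.* By induction, each normal $x_n-q$ lies in $\vec W$, so $V_{n+1}\subset W$. Admissibility says that $q$ is the center of $W$. Thus $\langle x_n-q,q\rangle=0$, which gives the value of $r_n$. By (2.7), $c'$ is the projection of $q$ onto the final subspace. Hence $\|c'-q\|^2+\|x'-c'\|^2=\|x'-q\|^2\le\eta^2$, and (2.7) gives the last assertion. □

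**Lemma 2.2.** *Let $G\supset V$ be a closed affine subspace with center $p$, and put $R=\|c-p\|$. Let $0<\delta<R$, and let $d\in\vec G$ be a unit vector orthogonal to $\vec V$ and to $c-p$. Then*

$$q=c+\delta\sqrt{1-\delta^2/R^2}\;d-\frac{\delta^2}{R^2}(c-p) \tag{2.8}$$

*is an admissible point of $G$, with $\operatorname{dist}(q,V)=\|q-c\|=\delta$ and $\|q\|^2=\|c\|^2-\delta^2$. The set $G'=\{y\in G:\langle q,y-q\rangle=0\}$ is a hyperplane of $G$ that contains $V$ and has center $q$.*

*Proof.* The vectors $c,p,d$ are orthogonal to $\vec V$, and hence so is $q$. Direct calculation gives $\|q-c\|=\delta$ and $\langle c,q-c\rangle=\langle c-p,q-c\rangle=-\delta^2$. Therefore $\langle q,c-q\rangle=0$, which proves the first assertions. The projection of $q$ onto $\vec G$ is $q-p$, and its squared norm is $R^2-\delta^2>0$. So $G'$ is a hyperplane of $G$. It contains $V$ by admissibility, and $q\perp\vec{G'}$. □

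The construction maintains a *tower*

$$H=G_1\supset G_2\supset\dots\supset G_L\supset V,$$

in which each $G_{i+1}$ is a hyperplane of $G_i$, together with orthonormal vectors $e_i\in\vec G_i$. The idea is that $\vec V$ cannot be close to all the $e_i$, and the method can be pushed along any $e_i$ from which it is far.

Let $p_i$ be the center of $G_i$, and put $R_i=\|c-p_i\|$. Let $\varepsilon_i$ be the value of $R_i$ at the moment when $G_i$ was chosen, so that $\varepsilon_1=1$. Level $i$ also has a threshold $h_i$ and a step $\delta_i$. These will always satisfy

$$0<\delta_i\le h_i\le\theta\varepsilon_i/8,\qquad\varepsilon_{i+1}=\theta\delta_i/16,\qquad1\le i\le L. \tag{2.9}$$

For $i=L$, the second relation just defines the number $\varepsilon_{L+1}$. We use two operations.

- To *renew* $e_i$, choose it as a unit vector of $\vec G_i$ orthogonal to $c,e_1,\dots,e_{i-1}$.
- To *rebuild below $i$*, do the following for $j=i,\dots,L-1$ in turn. Apply Lemma 2.2 in $G_j$ with $\delta=\varepsilon_{j+1}$ and with the sign of $d$ chosen so that $\langle d,e_j\rangle\ge0$. Set $G_{j+1}=G'$, and renew $e_{j+1}$.

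The required vectors exist because $\dim G_j\ge L+1\ge k+2$. By (2.9), rebuilding below $i$ is possible whenever $R_i>\varepsilon_{i+1}$.

We start by renewing $e_1$ and rebuilding below $1$. A *regular round* then consists of four actions.

**(R1)** Since $\sum_i\|P_{\vec V}e_i\|^2\le k$, some $i$ satisfies $\operatorname{dist}(e_i,\vec V)\ge\theta$. Choose such an $i$ and call it the *level* of the round.

**(R2)** Let $d$ be the normalized component of $e_i$ orthogonal to $\vec V$ and $c-p_i$. Attract the method to the point (2.8) for $G=G_i$ and $\delta=\delta_i$, with a tolerance of at most $\varepsilon_{i+1}$.

**(R3)** If now $|\langle e_i,c\rangle|\ge h_i$, renew $e_i$.

**(R4)** Rebuild below $i$. The step $\delta_i$ may be decreased just before doing so.

A *phase* of level $i$ is the period during which one choice of $e_i$ is in force. It is *complete* if it is ended by (R3) in a round of level $i$. During a complete phase, $c$ moves by at least $h_i$. Suppose that the phase runs from index $s$ to index $t$, and that the tolerances at both ends are at most $h_i/16$. Then Lemma 2.1 gives

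$$\|x_t-x_s\|^2\ge(7h_i/8)^2\ge\tfrac34h_i^2. \tag{2.10}$$

**Lemma 2.3.** *Consider the start of a round, and assume that no earlier round has increased $\|c\|$. Fix $i$, and let $c^\circ$ be the center at the end of the last round of level at most $i$, or $u$ if there was none. Then*

$$\|c-c^\circ\|\le2\varepsilon_{i+1},\qquad\|c^\circ\|^2-\|c\|^2\le\varepsilon_{i+1}^2. \tag{2.11}$$

*Suppose also that the round is regular of level $i$, and that $4h_i\le\theta R_i$. Then it is well defined. If its attraction ends, the new center $c'$ satisfies*

$$\langle e_i,c'-c^\circ\rangle\ge\frac{\theta\delta_i}4,\qquad\|c'-c^\circ\|\le2\delta_i,\qquad\|c^\circ\|^2-\|c'\|^2\le2\delta_i^2, \tag{2.12}$$

*and $\delta_i^2/2\le\|c\|^2-\|c'\|^2\le\delta_i^2$. Here $e_i$ and $\delta_i$ have their values from the start of the round.*

*Proof.* If $i=L$, then $c=c^\circ$. Otherwise $G_{i+1}$ has not changed since the center was $c^\circ$. It contains both $c^\circ$ and $c$, and $\|c^\circ-p_{i+1}\|=\varepsilon_{i+1}$. So (2.11) follows from (2.7).

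By (R3) and (R4), $|\langle e_i,c^\circ\rangle|<h_i$. Since $e_i\perp p_i$, we obtain

$$|\langle e_i,c-p_i\rangle|\le h_i+2\varepsilon_{i+1}\le2h_i\le\theta R_i/2.$$

As $c-p_i\perp\vec V$, the component in (R2) has norm at least $\sqrt3\,\theta/2$. This norm equals $\langle d,e_i\rangle$. Also $\delta_i\le R_i/4$. Thus (2.8) gives

$$\langle e_i,q-c\rangle\ge\delta_i\Big(\frac{\sqrt3}2\cdot\frac{\sqrt3\,\theta}2-\frac\theta4\Big)=\frac{\theta\delta_i}2.$$

The distances $\|c-c^\circ\|$ and $\|c'-q\|$ add up to at most $3\varepsilon_{i+1}=3\theta\delta_i/16$. This proves the first two estimates in (2.12). The estimates of squared norms follow from Lemmas 2.1 and 2.2 and (2.11).

Finally, the new subspace lies in $G_i$, and the new radius satisfies $R_i^2\ge15\delta_i^2>\varepsilon_{i+1}^2$. So (R4) is possible. □

The first lower bound shows that the logarithm in Theorem 2.1(ii) cannot be reduced.

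**Theorem 2.3.** *Let $\dim H\ge4k+4$, $K\ge1$ and $0<\eta<1$. Suppose that a method with memory $k$ satisfies, for every stream with $D\le1$, both $\min_{n<N}r_n\le\eta$ and (1.2) for $s\le t\le N$. Then*

$$k+1\ge\frac{\log(1/\eta)}{4\log(2^{14}K)}.$$

*In particular, $\eta=O(N^{-1/2})$ with $K$ fixed forces $k=\Omega(\log N)$.*

*Proof.* Replace $V_n$ by $\operatorname{aff}(V_n\cup\{u\})$. This gives a method with memory $k+1$, with the same iterates and with $u\in V_n$. Apply the construction to it with $L=2k+2$ and $\theta=1/2$. Put $\omega=\eta^{1/(2L)}$. We must show that $K\ge2^{-14}/\omega$.

We may assume that $\lambda:=1/(512\omega)\ge1$, since otherwise there is nothing to prove. Take

$$\varepsilon_i=\omega^{i-1},\qquad h_i=\varepsilon_i/16,\qquad\delta_i=h_i/\lambda.$$

Use the tolerance $\eta=\varepsilon_{L+1}^2$ throughout. Then (2.9) holds. Play regular rounds until the first phase, of any level, is completed.

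By (2.12), a phase of level $i$ contains at most $\lceil8\lambda\rceil\le9\lambda$ rounds of level $i$. Before we stop, each choice of $G_i$ has only one phase. By (2.11) and (2.12), $\|c\|^2$ has therefore decreased by at most

$$18\lambda\delta_i^2+\varepsilon_{i+1}^2\le19h_i^2\le\tfrac34\varepsilon_i^2$$

since $G_i$ was chosen. So $R_i\ge\varepsilon_i/2$, which is the condition $4h_i\le\theta R_i$. Thus Lemma 2.3 applies inductively to every round.

There are at most $9\lambda$ rounds of level $1$. Each period free of them contains at most $9\lambda$ rounds of level $2$, and so on. Hence the number of rounds is finite.

Every half-space supplied has $r_n>\eta$, and any finite list of them extends to a stream by setting $E_n=H$. So fewer than $N$ half-spaces are supplied, and a phase is completed by index $N$.

Let this phase have level $i$ and run from index $s$ to index $t$. During it, $\|c\|^2$ decreases by at most $18\lambda\delta_i^2=18h_i^2/\lambda$. Because $u\in V$, (2.7) gives $\|c-u\|^2=1-\|c\|^2$. At both ends of the phase, $\|x_n-u\|^2$ differs from $\|c-u\|^2$ by at most $3\eta$. Since $\eta\le\delta_i^2\le h_i^2/\lambda$, we get

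$$\|x_t-u\|^2-\|x_s-u\|^2\le24h_i^2/\lambda.$$

Combining this with (2.10) and (1.2) yields $K\ge\lambda/32=2^{-14}/\omega$. □

Next we show that the condition $\mu(n)\to\infty$ in Theorem 2.1(iii) is necessary.

**Theorem 2.4.** *Let $\dim H\ge2k+2$. Suppose that a method with memory $k$ satisfies $\liminf r_n=0$ for every stream. Then there is a stream for which $\{x_n\}$ does not converge in norm.*

*Proof.* Take $L=k+1$, $\theta=L^{-1/2}$ and $h_i=\theta\varepsilon_i/8$. Let $\delta_i=h_i/m$, where $m-1$ is the number of rounds of level $i$ since $G_i$ was chosen. The value of $m$ is updated just before (R4), and $\varepsilon_{i+1}$ is determined by (2.9). Play regular rounds indefinitely, with tolerance $\varepsilon_{i+1}$ in a round of level $i$.

By (2.11) and (2.12), the total decrease of $\|c\|^2$ while $G_i$ is unchanged is at most

$$2h_i^2\sum_{m\ge1}m^{-2}\le4h_i^2\le\varepsilon_i^2/16.$$

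So $R_i\ge\varepsilon_i/2$, and Lemma 2.3 applies inductively to every round.

Every attraction ends, because an endless one would give a stream with $\liminf r_n>0$. Every attraction also supplies at least one half-space, because $\operatorname{dist}(q,V)=\delta_i$ exceeds its tolerance. We thus obtain a stream and infinitely many rounds.

Let $i$ be the least level that has infinitely many rounds. From some time on, $G_i$ and $h_i$ do not change. By (2.12), the $m$th round of level $i$ increases $\langle e_i,c\rangle$ by at least $\theta h_i/(4m)$, measured from the end of the previous one. The harmonic series diverges, so every later phase of level $i$ is complete. By (2.10), $\{x_n\}$ is not Cauchy. □

**Remark 2.2.** In $\mathbb R^d$, the least memory that guarantees convergence with vanishing residuals therefore lies between $\lfloor d/2\rfloor$ and $d$. The upper bound is given by Algorithm 1.2.

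The last theorem of this section determines what a fixed memory can achieve.

**Theorem 2.5.** *Let $k\ge0$ and $N\ge1$, and consider streams with $D\le1$.*

(i) *There is a method with memory $k$, depending on $N$, such that for all these streams*
$$\sum_nr_n^2\le1,\qquad\operatorname{Var}_N\le102\,N^{1/(2k+2)}.$$

(ii) *Let $\dim H\ge2k+2$ and $0<\eta<1$. If a method with memory $k$ satisfies $\min_{n<N}r_n\le\eta$ for all these streams, then for one of them*
$$\operatorname{Var}_N\ge\frac{\eta^{-1/(k+1)}}{2^{12}(k+1)^3}-1.$$

*Taking $\eta=N^{-1/2}$ shows that the exponent in (i) is optimal when $\dim H\ge2k+2$.*

*Proof of* (i). Put $\beta=\lceil N^{1/(k+1)}\rceil$, $\ell_j=\beta^{-j}$ and $\tau_0=0$. For $1\le j\le k$, let $i_j(n)$ be the least $i$ with $\lfloor\tau_i/\ell_j\rfloor=\lfloor\tau_n/\ell_j\rfloor$. Put $i_{k+1}(n)=n$. With $v=x_{i_1(n)}$, define

$$C_{n+1}=E_n\cap\bigcap_{j=2}^{k+1}Q(v,x_{i_j(n)}),\qquad x_{n+1}=P_{C_{n+1}}v,\qquad\tau_{n+1}=\tau_{i_1(n)}+\|x_{n+1}-v\|^2.$$

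We argue by induction, using Lemma 1.1. For $i_1(n)<l\le n$, the point $x_l$ is the projection of the same $v$ onto a set containing $S$. Also $\tau_l=\tau_{i_1(n)}+\|x_l-v\|^2$. It follows that $S\subset C_{n+1}$ and that

$$\tau_{n+1}+\|x_{n+1}-p\|^2\le\|u-p\|^2\quad(p\in S),$$

$$\|x_{n+1}-x_{i_j(n)}\|^2\le\tau_{n+1}-\tau_{i_j(n)}\quad(1\le j\le k+1).$$

Thus $\{\tau_n\}$ is nondecreasing, $\tau_n\le1$, and $\sum r_n^2\le\sum\|x_{n+1}-x_n\|^2\le1$. The subspaces $V_n=\operatorname{aff}\{x_{i_j(n)}:1\le j\le k+1\}$ show that the memory is $k$.

Let $s<t$, $\Delta=\tau_t-\tau_s$ and $1\le j\le k$. The numbers $\tau_s,\dots,\tau_t$ meet at most $\Delta/\ell_j+2$ of the intervals $[l\ell_j,(l+1)\ell_j)$. The iterates belonging to one interval have diameter at most $2\sqrt{\ell_j}$. By the Cauchy–Schwarz inequality, the steps between intervals have total length at most $\sqrt{(\Delta/\ell_j+1)\Delta}$. Hence

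$$\|x_t-x_s\|\le8\max\big\{\sqrt{\ell_j},\,\Delta/\sqrt{\ell_j}\big\}. \tag{2.13}$$

This also holds for $j=0$, since $\|x_t-x_s\|\le2$.

If $\ell_j<\Delta\le\ell_{j-1}$, multiplying the estimates (2.13) for $j-1$ and $j$ gives $\|x_t-x_s\|^2\le64\sqrt\beta\,\Delta$. If $\Delta\le\ell_k$, then $\|x_t-x_s\|^2\le8\sqrt{\ell_k}\,\|x_t-x_s\|$. The first $N$ steps have total length at most $\sqrt N$. Therefore

$$\operatorname{Var}_N\le64\sqrt\beta+8\sqrt{N\beta^{-k}}\le72\sqrt\beta\le102\,N^{1/(2k+2)}.$$

*Proof of* (ii). Take $L=k+1$, $\theta=L^{-1/2}$ and $\omega=\eta^{1/L}$. We may assume that $\omega\le\theta^3/128$, since otherwise the claimed bound is negative. Put

$$\varepsilon_i=\omega^{i-1},\qquad h_i=\theta^2\varepsilon_i/8,\qquad\delta_i=16\varepsilon_{i+1}/\theta.$$

Use the tolerance $\eta=\varepsilon_{L+1}$ throughout. Then (2.9) holds. Call level $j$ *exhausted* if $R_j\le\theta\varepsilon_j/2$. We proceed as follows.

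- If no level is exhausted, play a regular round. The condition $4h_i\le\theta R_i$ then holds.
- If level $1$ is exhausted, stop.
- Otherwise let $i+1$ be the least exhausted level. Attract the method to the admissible point $p_{i+1}$, and perform (R3) and (R4) at level $i$. We call this an *idle round* of level $i$.

We claim that no round increases $\|c\|$, and that $R_j\ge\theta\varepsilon_j/4$ for all $j$ between rounds. Argue by induction. A regular round does not increase $\|c\|$, by Lemma 2.3. Nor does an idle round, by Lemma 2.1 and $R_{i+1}\ge\theta\varepsilon_{i+1}/4\ge\eta$. A round of level $i$, of either kind, decreases $\|c\|^2$ by at most $\delta_i^2$. The levels $j\le i$ were not exhausted, and $\delta_i\le\theta\varepsilon_j/8$, so they keep the claimed bound. The other levels are rebuilt. This proves the claim, and it shows that (R4) is always possible.

Let $\mathsf a_i$ and $\mathsf b_i$ be the numbers of regular and idle rounds of level $i$, with $\mathsf b_L=0$. A regular round decreases $\|c\|^2$ by at least $\delta_i^2/2$. From the choice of $G_{i+1}$ to the end of an idle round of level $i$, the decrease is at least $\varepsilon_{i+1}^2-\eta^2\ge\varepsilon_{i+1}^2/2$. For fixed $i$ these periods do not overlap. Since $\|u\|=1$,

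$$\mathsf a_i\le\varepsilon_{i+1}^{-2},\qquad\mathsf b_i\le2\varepsilon_{i+1}^{-2}. \tag{2.14}$$

As in Theorem 2.3, fewer than $N$ half-spaces are supplied. So the construction stops by index $N$, with $\|c\|^2\le1/(4L)$.

An idle round of level $i$ itself decreases $\|c\|^2$ by at most $\varepsilon_{i+1}^2/(4L)$. By (2.14), all idle rounds together account for at most $(L-1)/(2L)$. Therefore $\sum_i\mathsf a_i\delta_i^2\ge1/2$. Fix a level $i$ with

$$\mathsf a_i\delta_i^2\ge\theta^2/2. \tag{2.15}$$

Consider an idle round of level $i$, with $c^\circ$ and $c'$ as in Lemma 2.3. The point $p_{i+1}$ was obtained from $c^\circ$ by (2.8), with $\langle d,e_i\rangle\ge0$. At that time $R_i>\theta\varepsilon_i/2$, because level $i$ is still not exhausted. Using $\eta\le\varepsilon_{i+1}^2/\varepsilon_i$, we obtain

$$\langle e_i,c'-c^\circ\rangle\ge-\frac{4\varepsilon_{i+1}^2h_i}{\theta^2\varepsilon_i^2}-\eta\ge-\frac{2\varepsilon_{i+1}^2}{\varepsilon_i},\qquad\|c'-c^\circ\|\le2\varepsilon_{i+1}. \tag{2.16}$$

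Let $\mathsf n$ be the number of complete phases of level $i$. Every other phase of level $i$ is ended by a round of smaller level or by the stop. By (2.14), there are at most

$$1+3\sum_{j<i}\varepsilon_{j+1}^{-2}\le5\varepsilon_i^{-2}$$

of these. In each phase, $\langle e_i,c\rangle$ starts at zero. By (R3), (2.12) and (2.16), it is at most $3h_i$ after the last round of level $i$ in that phase. Summing the increments over all phases, and using (2.14) and (2.15), gives

$$3h_i(\mathsf n+5\varepsilon_i^{-2})\ge\frac{\theta\delta_i\mathsf a_i}4-\frac{2\varepsilon_{i+1}^2\mathsf b_i}{\varepsilon_i}\ge\frac{\theta^3}{8\delta_i}-\frac4{\varepsilon_i}.$$

Multiply by $h_i/3$. Since $h_i/\delta_i=\theta^3/(128\omega)$ and $h_i\le\varepsilon_i/8$, we get

$$\mathsf nh_i^2\ge\frac{\theta^6}{3072\,\omega}-1.$$

Complete phases of one level do not overlap. So (2.10) gives $\operatorname{Var}_N\ge\frac34\mathsf nh_i^2\ge\theta^6/(2^{12}\omega)-1$, as required. □

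## 3. Examples

We now show that the gap between bounded and unbounded memory also appears for a single fixed mapping. The examples are analytical, and no numerical experiments are reported.

A mapping $T:H\to H$ is *quasi-nonexpansive* if it has a fixed point and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and all fixed points $p$. To *apply a method to $T$* means to supply the half-spaces

$$E_n=\{y:\|Tx_n-y\|\le\|x_n-y\|\}. \tag{3.1}$$

They contain the fixed points of $T$, and $r_n=\|x_n-Tx_n\|/2$.

**Example 3.1.** Let $T$ be continuous and quasi-nonexpansive. By Theorem 2.1, Algorithm 2.1 converges in norm and $x_n-Tx_n\to0$. The limit is therefore a fixed point, and by (2.1) it is the one nearest to $u$. No demiclosedness is needed. With $J=\mathbb Z$, each of the first million steps uses at most $43$ half-spaces.

**Example 3.2.** Consider any deterministic method of the form

$$C_0=H,\qquad x_{n+1}=P_{C_{n+1}}u,\qquad C_n\cap E_n\subset C_{n+1}\subset Q(u,x_n)\cap E_n,$$

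where each $C_{n+1}$ is an intersection of at most $k$ half-spaces. Assume that their normals are linear combinations of $a_n$ and the normals defining $C_n$. Constraints may be selected, deleted or aggregated by any rule.

This method has memory $k$: take for $V_n$ the point $u$ plus the span of the normals defining $C_n$. By Lemma 1.1,

$$r_n^2\le\|x_{n+1}-u\|^2-\|x_n-u\|^2,\qquad\|x_n-u\|\le D.$$

Hence, for every stream,

$$r_n\to0,\qquad\text{and}\qquad x_t\ne x_s\ \text{ whenever } t>s \text{ and } r_s>0. \tag{3.2}$$

**Theorem 3.1.** *Let $\dim H=\infty$, and let a method with memory $k$ satisfy (3.2) for every stream. Then there is a locally Lipschitz quasi-nonexpansive mapping $T:H\to H$ with a unique fixed point such that the method, applied to $T$, has no norm-convergent subsequence.*

*Proof.* Run the construction of Theorem 2.4. Whenever some $e_j$ is renewed, choose it orthogonal also to all the iterates produced so far. This is possible because $G_j$ has finite codimension.

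Let $i$ be the least level with infinitely many rounds, and let $h$ be the final value of $h_i$. The steps of all rounds tend to zero, and so does $\varepsilon_{i+1}$. Let $q_n$ be the point of attraction at index $n$. Then $\|x_n-q_n\|=r_n\to0$. Thus $x_n-c\to0$, where $c$ is the center at the start of the round containing $n$.

Consider two consecutive late phases of level $i$, with vectors $e$ and $e'$. When the second begins, $\langle e,c\rangle\ge h$ and $\langle e',c\rangle=0$. At the start of any round in the second phase, let $\xi$ be the sum of the steps of the rounds of level $i$ already played in that phase. By (2.11) and (2.12),

$$\langle e,c\rangle\ge h-2\xi-2\varepsilon_{i+1},\qquad\langle e',c\rangle\ge\theta\xi/4-2\varepsilon_{i+1}.$$

Distinguishing the cases $\xi\le h/4$ and $\xi>h/4$, we find

$$\max\{\langle e,x_n\rangle,\langle e',x_n\rangle\}\ge\theta h/16-o(1).$$

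Any fixed $x_s$ is orthogonal to both $e$ and $e'$ in all sufficiently late phases. Hence $\liminf_n\|x_n-x_s\|\ge\theta h/16$ for every $s$. So $\{x_n\}$ has no convergent subsequence.

It remains to construct $T$. Since every $r_n$ is positive, (3.2) shows that the $x_n$ are distinct. Choose radii $t_n\to0$ such that the closed balls with centers $x_n$ and radii $t_n$ are pairwise disjoint. These balls form a locally finite family.

Let $\Pi_n$ be the orthogonal projection onto $(x_n-q_n)^\perp$, so that $\Pi_nx_n=q_n$. Put $\psi_n(x)=\max\{0,1-\|x-x_n\|/t_n\}$ and

$$Tx=2\sum_n\psi_n(x)\Pi_nx-x.$$

This mapping is locally Lipschitz. Outside the balls, $Tx=-x$. In the $n$th ball,

$$\|Tx\|^2=\|x\|^2-4\psi_n(x)(1-\psi_n(x))\|\Pi_nx\|^2\le\|x\|^2.$$

A nonzero fixed point would require $\psi_n(x)=1$ and $\Pi_nx=x$ for some $n$. This means $x=x_n=q_n$, which contradicts $r_n>0$. So the origin is the only fixed point, and $T$ is quasi-nonexpansive.

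Finally, $Tx_n=2q_n-x_n$. Hence (3.1) is exactly the half-space supplied in the construction, and the method applied to $T$ generates $\{x_n\}$. □

By Example 3.1, Algorithm 2.1 converges in norm on this same mapping, however slowly its number of half-spaces is allowed to tend to infinity.

## References

[1] K. Aoyama, F. Kohsaka, W. Takahashi, Shrinking projection methods for firmly nonexpansive mappings, Nonlinear Anal. 71 (2009), e1626–e1632.

[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248–264.

[3] A. Ben-Tal, A. Nemirovski, Non-Euclidean restricted memory level method for large-scale convex optimization, Math. Program. 102 (2005), 407–456.

[4] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, IEEE Symposium on Foundations of Computer Science, 2024.

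[5] H. Brézis, Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam, 1973.

[6] M. Datar, A. Gionis, P. Indyk, R. Motwani, Maintaining stream statistics over sliding windows, SIAM J. Comput. 31 (2002), 1794–1813.

[7] R.M. Friedberg, Two recursively enumerable sets of incomparable degrees of unsolvability, Proc. Natl. Acad. Sci. USA 43 (1957), 236–238.

[8] A. Griewank, Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation, Optim. Methods Softw. 1 (1992), 35–54.

[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403–419.

[10] Y. Haugazeau, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thèse, Université de Paris, 1968.

[11] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356–363.

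[12] K.C. Kiwiel, Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities, Math. Program. 69 (1995), 89–109.

[13] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727, 2026.

[14] L. Liu, Strong convergence of a modified inertial forward-backward splitting algorithm for a inclusion problem, J. Appl. Numer. Optim. 2 (2020), 373–385.

[15] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, Conference on Learning Theory, 2022.

[16] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003), 372–379.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

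[18] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program. 87 (2000), 189–202.

[19] J.J. Strodiot, P.T. Vuong, T.T.V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, J. Global Optim. 64 (2016), 159–178.

[20] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[22] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141–150.
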